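# Good Arm Identification: Optimal Error Exponents under a Fixed Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed-budget good arm identification, an algorithm spends $T$ samples on $K$ distributions. It must then name one whose mean exceeds a threshold, or declare that there is none. The two cases call for different allocations, and how well one algorithm can serve both was an open question. We answer it for Gaussian arms, with constants that become exact as $K$ grows. If at least $m\le K/2$ arms exceed the threshold by $\Delta$ or more, the best error exponent that can be guaranteed is $(1+o(1))\,\Delta^2/\big(2(\sqrt{K/m}+\log K)^2\big)$, and we extend this formula to unequal gaps. If no arm is good, the best exponent is half the smallest squared gap. An index algorithm that knows nothing about the instance attains half of each of these exponents, and one half cannot be improved. The same holds when the budget is unknown.

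## 1 Introduction and related work

Many screening tasks need one acceptable candidate rather than the best one, for instance a treatment whose effect exceeds a reference level. They must also allow for the possibility that every candidate fails. Good arm identification [9] models such tasks as a multi-armed bandit. There are $K$ arms with unknown means $\mu_1,\dots,\mu_K$, and an arm is *good* if its mean is above a known threshold, which we set to $0$. After $T$ sequentially chosen samples, the algorithm returns an arm or the answer $\emptyset$. An arm is a correct answer if it is good, and $\emptyset$ is correct if no arm is good.

Reasonable algorithms err with probability exponentially small in $T$, so they are compared through their *error exponent*
$$\Gamma(\mu)=\liminf_{T\to\infty}-\frac1T\log \mathbb P_\mu(\text{error}).$$
Let $\Delta_{\min}=\min_k|\mu_k|$ and $H=\sum_k 1/\mu_k^2$. Jourdan, Delahaye-Duriez and Réda [8] introduced the algorithm APGAI and proved that
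$$\Gamma(\mu)\gtrsim 1/H\qquad\text{for APGAI}.$$
A single arm near the threshold ruins this guarantee, even when another arm is far above it. Uniform sampling avoids that defect, but its guarantee always carries a factor $K$:
$$\Gamma(\mu)\gtrsim \frac{(\max_k\mu_k)^2}{K}\ \text{ if some arm is good},\qquad \Gamma(\mu)\gtrsim\frac{\Delta_{\min}^2}{K}\ \text{ otherwise}.$$
The adaptations of Successive Rejects [1] and Sequential Halving [10] studied in [8] carry factors $\log K$.

Section 3 of [8] compares APGAI and uniform sampling with a worst-case lower bound based on [3]. It observes that the two cases require different ways of sampling, and leaves open the design of an algorithm with comparable guarantees on all instances. We take this question in its sharp form. What is the best exponent in each case, and how much of the two can be obtained at once?

### 1.1 Contributions

Below, $o(1)$ refers to $K\to\infty$, after the limit in $T$ that defines the exponent. It is uniform in the gaps.

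**The optimal exponents.** Suppose that $m\le K/2$ unknown arms have means at least $\Delta_1,\dots,\Delta_m>0$, and that the other means are arbitrary. The best exponent that can be guaranteed is $(1+o(1))\lambda^2/2$, where $\lambda>0$ solves
$$\lambda^2=\frac1K\sum_{i=1}^m(\Delta_i-\lambda\log K)_+^2 .$$
For equal gaps, the exponent grows linearly with $m$ until $m$ is of order $K/\log^2K$. It then levels off at $\Delta^2/(2\log^2K)$. When no arm is good, the best exponent is $\Delta_{\min}^2/2$, which can exceed $1/H$ by a factor of order $K$.

**The trade-off between the two cases.** Consider guarantees of a fraction $p$ of the optimal exponent when exactly one arm is good, and a fraction $q$ when none is. For large $K$, they can be met together if $p+q<1$, and cannot if $p+q>1$. One index algorithm, with no knowledge of the instance, gets a fraction $1/2-o(1)$ simultaneously for all gaps and all $m$. At the cost of a constant factor, it also keeps the $1/H$ guarantee of APGAI. Finally, the optimal exponents and the optimal trade-off can be attained without knowing $T$.

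### 1.2 Additional related work

**Finding one good arm.** The fixed-confidence problem is studied in [4, 9, 12]. That many acceptable arms make the search easier is quantified, up to logarithmic factors, by Katz-Samuels and Jamieson [11], and by Zhao et al. [17] for arms close to the best one. The cost of not knowing the instance in fixed-budget best-arm identification is the subject of [2, 3, 5, 13].

**Infinitely many arms.** Grossman and Moshkovitz [7] search an infinite supply of coins for a biased one, with a rejection threshold that decreases as a coin is sampled. Gong and Sellke [6] show that the optimal failure probability in that setting is $\exp(-(c+o(1))T/\log^2T)$, and they identify $c$. We use two of their ideas: a boundary that is linear in the logarithm of the sample size, and a lower bound in which empirical means decline slowly. In their setting the exponent is zero, the number of good arms does not affect the leading term, and there is no answer $\emptyset$. Changes of measure to time-varying means also appear in [13].

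**Index rules.** On arms with negative empirical mean, our index is that of APT [15], up to sign. Our analysis uses two techniques of Ouhamma, Degenne, Gaillard and Perchet [16] for thresholding bandits. One is to examine the round at which the selected index is extreme, after which only one arm is pulled. The other is to reduce the error to a sum of independent, exponentially tailed variables, one per arm. A uniform phase followed by a greedy phase is analyzed through boundary crossings by Li, Fan and Hong [14], for selecting the best arm.

## 2 Preliminaries

There are $K\ge2$ arms. The samples $X_{k,1},X_{k,2},\dots$ of arm $k$ are i.i.d. with mean $\mu_k\ne0$, and different arms are independent. An arm that is not good is *bad*. Lower bounds, and all statements of optimality, concern the distributions $\mathcal N(\mu_k,1)$. Upper bounds on the error only require $\mathbb E\,e^{u(X_{k,1}-\mu_k)}\le e^{u^2/2}$ for all real $u$.

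An algorithm specifies, for each budget $T$, a sampling rule and a final answer. Both may be randomized. It is *consistent* if its error probability tends to $0$ on every instance. We write $\hat\mu_{k,n}$ for the mean of the first $n$ samples of arm $k$, and $N_k$ for its number of pulls after $T$ rounds. Logarithms are natural.

### 2.1 The benchmark when there are good arms

A *profile* is a vector $\Delta=(\Delta_1\ge\dots\ge\Delta_m)$ of positive numbers, with $1\le m\le K/2$. Let $\mathcal M(\Delta)$ be the set of instances whose $i$-th largest mean is at least $\Delta_i$ for every $i\le m$. The best guarantee available to an algorithm that knows the profile is
$$\Gamma^\star(\Delta)=\sup_{\text{algorithms}}\ \inf_{\mu\in\mathcal M(\Delta)}\Gamma(\mu).$$

For a vector $v$ with at least one positive coordinate, and for $c\ge0$ and $L>0$, define
$$A_v(c)=\frac1K\sum_i(v_i-c)_+^2,\qquad G(v,L)=\frac{\lambda^2}{2},\quad\text{where }\lambda>0\text{ solves }\lambda^2=A_v(L\lambda).$$
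The solution exists and is unique, since $A_v$ is continuous, non-increasing and positive at $0$. We abbreviate $G(v)=G(v,\log K)$. If $v$ has exactly $m$ positive coordinates, all equal to $d$, then
$$G(v)=\frac{d^2}{2\big(\sqrt{K/m}+\log K\big)^2}.\tag{1}$$
The function $G$ is non-decreasing in each coordinate of $v$. It also satisfies (see Appendix D)
$$(L/L')^2\,G(v,L)\le G(v,L')\le G(v,L)\qquad\text{for }L\le L'.\tag{2}$$

**Theorem 1.** *For every profile $\Delta$ and every $\eta>2/K$,*
$$\Gamma^\star(\Delta)\le\Big(\frac K{K-1}+\eta\Big)\,G\big(\Delta,\log(\eta K/2)\big).$$
*In particular, $\Gamma^\star(\Delta)\le4G(\Delta)$ for all $K\ge2$.*

The proof is in Appendix A. It runs the algorithm in an environment where all arms look equally good at first, and each deteriorates slowly as it is sampled. An algorithm that keeps changing arms never verifies one. An algorithm that stays with one arm sees its empirical mean fall to the threshold.

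### 2.2 No algorithm is optimal in both cases

**Theorem 2.**

*(a) A consistent algorithm has $\Gamma(\mu)\le\Delta_{\min}^2/2$ on every instance with no good arm.*

*(b) Let $p,q>0$, and suppose that an algorithm satisfies*
$$\Gamma(\mu)\ge p\,\frac{(\max_k\mu_k)^2}{2K}\ \text{ whenever exactly one arm is good},\qquad \Gamma(\mu)\ge q\,\frac{\Delta_{\min}^2}{2}\ \text{ whenever none is}.\tag{3}$$
*Then $q+p\,(K-1)/K\le1$.*

The proof is also in Appendix A. When exactly one arm looks good, a share $q$ of the budget is needed to confirm it. Each other arm needs a share $p/K$, in case it is the good one.

In view of part (a), we extend the benchmark by setting $G(\mu)=\Delta_{\min}^2/2$ when $\mu$ has no good arm.

## 3 Algorithm and upper bound

The algorithm samples uniformly for a fraction $\alpha$ of the budget, and then always pulls an arm of largest index. The parameter $B$ equals $2$ except in Section 4.

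> **Algorithm 1.** Inputs: $\alpha\in(0,1)$, $\rho\in(0,1]$, $B\ge2$, and a budget $T>T_0:=K/(\alpha(1-\alpha))$.
>
> Set $n_0=\lceil\alpha T/K\rceil$, $\ T'=T-Kn_0$, and $b(n)=B+\sum_{s=n}^{T}1/s$. The index of arm $k$ after $n\ge n_0$ samples is
> $$I_k(n)=\begin{cases}\hat\mu_{k,n}/b(n)&\text{if }\hat\mu_{k,n}>0,\\ \sqrt n\,\hat\mu_{k,n}&\text{otherwise.}\end{cases}$$
>
> 1. Pull each arm $n_0$ times.
> 2. In each of the remaining $T'$ rounds, pull an arm whose current index is largest. Call the round *positive* if that index is positive.
> 3. If fewer than $\rho T'$ rounds were positive, return $\emptyset$. Otherwise return an arm maximizing $E_k=\max_{n_0\le n\le N_k}\sqrt n\,\hat\mu_{k,n}$.

For this algorithm we write $L=B+1+\log(K/\alpha)$. The definitions give
$$B\le b(n)\le L\ \ (n\ge n_0),\qquad T'\ge(1-\alpha)(T-T_0)>0,\qquad n_0-1\ge\frac\alpha K(T-T_0).\tag{4}$$

### 3.1 The shape of the index

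Since $b$ decreases, the index favors, among arms with the same positive empirical mean, the one that has been pulled most. The following informal argument explains the rate of decrease.

Let $\lambda>0$ be the lowest value reached by the largest index. An abandoned arm has stayed above the curve $\lambda b(n)$ and then come down to it. Because $b(n)-b(n+1)=1/n$, its new samples were on average at least $\lambda$ below its past empirical mean. Whatever its true mean, this has probability about $e^{-\lambda^2/2}$ per sample. So if $\lambda$ is large, the algorithm is unlikely to spend much time on arms that it abandons.

On the other hand, every good arm had at some point an empirical mean below $L\lambda$. This has probability about $e^{-\alpha TA_\mu(L\lambda)/2}$, which is small if $\lambda$ is small. Adding the two exponents leads to
$$\Phi_{\alpha,L}(\mu)=\frac12\min_{\lambda\ge0}\big[\alpha A_\mu(L\lambda)+(1-\alpha)\lambda^2\big].$$

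### 3.2 Error upper bound

**Theorem 3.** *Define*
$$R(\mu)=\begin{cases}\Big(\rho(1-\alpha)+\dfrac\alpha K\Big)\dfrac{\Delta_{\min}^2}{2}&\text{if no arm is good},\\[3mm] \max\Big\{\Phi_{\alpha,L}(\mu),\ \dfrac{(1-\alpha)\min(\rho,1-\rho)}{4H}\Big\}&\text{otherwise.}\end{cases}$$
*For all $T>T_0$ and $\gamma\in(0,1)$, Algorithm 1 satisfies*
$$\mathbb P_\mu(\mathrm{error})\le\Big(\frac T{1-\gamma}\Big)^K\exp\big(-\gamma\,(T-T_0)\,R(\mu)\big).$$
*Consequently $\Gamma(\mu)\ge R(\mu)$.*

The proof, in Appendices B and C, has two steps.

1. We attach to each arm a variable $W_k$ that measures how atypical its samples are. These variables do not depend on the sampling rule, are independent, and have exponential tails.
2. We show, for every realization of the samples, that an error forces $\sum_kW_k\ge(T-T_0)R(\mu)$.

Two inequalities proved in Appendix D make the bound explicit. If $\mu$ has $m\ge1$ good arms, then
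$$\Phi_{1/2,L}(\mu)\ge\frac12G(\mu,L),\qquad \Phi_{\alpha,L}(\mu)\ge\frac{\sum_k(\mu_k)_+^2}{2\big(K/\alpha+mL^2/(1-\alpha)\big)}.\tag{5}$$

Tuning $\alpha$ to the profile matches Theorem 1.

**Corollary 1 (optimal exponent).** *Uniformly over all profiles,*
$$\Gamma^\star(\Delta)=\Big(1+O\Big(\frac{\log\log K}{\log K}\Big)\Big)\,G(\Delta).$$

Likewise, Algorithm 1 is consistent, and taking $\rho=1$ and $\alpha\to0$ shows that Theorem 2(a) is tight for every $K$. We can now state what a single algorithm can achieve.

**Corollary 2 (optimal trade-off).**

*(a) Fix $p,q>0$. For all large $K$, the guarantee (3) is attainable if $p+q<1$ and is not attainable if $p+q>1$.*

*(b) Let $r_K=\sup_{\text{algorithms}}\inf_\mu\Gamma(\mu)/G(\mu)$. Then*
$$\frac12\Big(\frac{\log K}{4+\log K}\Big)^2\le r_K\le\Big(1+\frac{K-1}{(\sqrt K+\log K)^2}\Big)^{-1},$$
*so $r_K\to1/2$. Algorithm 1 with $\alpha=1/2$ and $\rho=1$ achieves the lower bound.*

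*(c) The limit is still $1/2$ if the infimum is restricted to instances with a good arm.*

Thus not knowing whether a good arm exists costs a factor two, and so does not knowing how many there are. The two costs do not accumulate.

**Comparison with APGAI and uniform sampling.** With $\alpha=\rho=1/2$, Theorem 3 gives
$$\Gamma(\mu)\ge\frac{\Delta_{\min}^2}{8}\ \text{ if no arm is good},\qquad \Gamma(\mu)\ge\max\Big\{\frac{G(\mu,4+\log K)}{2},\ \frac1{16H}\Big\}\ \text{ otherwise}.$$
Up to a universal constant, this is at least as good on every instance as both guarantees displayed in the introduction. When all means equal $-\Delta$, it improves on both by a factor of order $K$. When $m$ means equal $\Delta$ and the others equal $-\Delta$, the factor is of order $\min(m,K/\log^2K)$.

### 3.3 Moderate budgets

The prefactor in Theorem 3 is large. The next bound confines it to one of two terms.

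**Proposition 1.** *If some arm is good, then for every $\lambda>0$ Algorithm 1 satisfies*
$$\mathbb P_\mu(\mathrm{error})\le e^{-\alpha TA_\mu(L\lambda)/2}+(2T)^Ke^{-\lambda^2T'/4}.$$

See Appendix C for the proof. Suppose that $m$ arms have mean at least $d$, and take $\alpha=1/2$ and $\lambda=d/(2L)$. The error is then at most $\delta$ as soon as $T$ exceeds a universal constant times
$$K+\frac{(K/m+L^2)\log(2/\delta)+KL^2\log(2T)}{d^2}.$$

## 4 Must the budget be known? An anytime version

An anytime algorithm, such as APGAI, does not know $T$ and keeps a current answer. Restarting Algorithm 1 with doubling budgets gives such an algorithm, with every exponent divided by $4$. A more careful schedule avoids this loss in Corollaries 1 and 2.

> **Algorithm 2.** Inputs: $\alpha\in(0,1)$, $\varepsilon>0$, and an integer $J\ge2$.
>
> For $i\ge1$, let $T_i=\lceil T_0(1+\varepsilon)^i\rceil$. *Copy $i$* is the sampling rule of Algorithm 1 with budget $T_i$ and $B=\sqrt{2J}$. It uses its own samples and may be run beyond its budget, with $b(n)=B$ for $n>T_i$. A copy is *closed*, permanently, as soon as its first phase is over and all its empirical means are at most $0$.
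>
> Divide time into consecutive slots of lengths $T_1,T_2,\dots$
>
> 1. In each round of slot $i$, run copy $i$ if it is not closed. Otherwise run the lowest-numbered copy that is not closed.
> 2. At the end of slot $i$, update the answer. It is $\emptyset$ if copies $1,\dots,i$ are all closed. Otherwise it is an arm with the largest value of $E_k$ over all copies.

**Theorem 4.** *With $L=\sqrt{2J}+1+\log(K/\alpha)$, Algorithm 2 satisfies*
$$\Gamma(\mu)\ge\frac{1-\alpha}{1+\varepsilon}\cdot\frac{\Delta_{\min}^2}{2}\ \text{ if no arm is good},\qquad \Gamma(\mu)\ge\frac{1-(1+\varepsilon)^{-J}}{1+\varepsilon}\,\Phi_{\alpha,L}(\mu)\ \text{ otherwise}.$$
*With $J=2\lceil\log K\rceil$ and $\varepsilon=(\log K)^{-1/2}$, it attains the exponents of Corollaries 1 and 2 up to a factor $1-O(1/\sqrt{\log K})$.*

The proof is in Appendix E.

## Discussion

When there is a good arm, our benchmark is a worst case over the arms that the profile leaves unspecified. Better exponents are possible when most bad arms are far below the threshold. The $1/H$ term of Theorem 3 captures part of this gain, and the bounds for elimination algorithms capture another part. We have not determined the optimal dependence on the means of the bad arms.

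For fixed $K$, our bounds on $\Gamma^\star$ match only up to a universal constant, and their ratio tends to $1$ slowly. The exact value for small $K$ remains open, as does the case where almost all arms are known to be good.

## Appendix A. Lower bounds

Both lower bounds come from one change of measure.

**Lemma 1.** *Fix an algorithm and bounded monotone functions $x_1,\dots,x_K:[0,1]\to\mathbb R$. There exist a probability vector $w$ and an answer $j\in\{1,\dots,K,\emptyset\}$ such that every Gaussian instance $\mu$ on which $j$ is wrong satisfies*
$$\Gamma(\mu)\le\Psi(\mu):=\frac12\sum_k\int_0^{w_k}(x_k(u)-\mu_k)^2\,du .$$
*If $x_k\equiv\nu_k$ for an instance $\nu$ on which the error probability tends to $0$, then $j$ is correct for $\nu$.*

*Proof.* Let $\mathbb Q_T$ be the law of the run with budget $T$ when the $X_{k,n}$ are independent with distributions $\mathcal N(x_k(n/T),1)$. The pair formed by $(N_k/T)_k$ and the answer takes values in a compact set. Its law under $\mathbb Q_T$ therefore converges weakly along a subsequence. Let $(w,j)$ be a point in the support of the limit. Under the last hypothesis of the lemma, the limit gives no mass to answers that are wrong for $\nu$, so $j$ is correct for $\nu$.

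Fix $\mu$ on which $j$ is wrong. The log-likelihood ratio of the run is
$$\log\frac{d\mathbb P_\mu}{d\mathbb Q_T}=-\frac12\sum_k\sum_{n\le N_k}(x_k(n/T)-\mu_k)^2-M_T,$$
where
$$M_T=\sum_k\sum_{n\le N_k}(x_k(n/T)-\mu_k)\,(X_{k,n}-x_k(n/T)).$$
Under $\mathbb Q_T$, $M_T$ is a sum of $T$ martingale differences with bounded variances. Hence $M_T/T\to0$ in probability.

For $\varepsilon>0$, let $U_T$ be the event that the answer is $j$, that $\max_k|N_k/T-w_k|<\varepsilon$, and that $|M_T|\le\varepsilon T$. By the portmanteau theorem, $\liminf\mathbb Q_T(U_T)>0$ along the subsequence.

The functions $(x_k-\mu_k)^2$ are bounded and of bounded variation, so their Riemann sums are within $O(1/T)$ of their integrals. On $U_T$, the log-likelihood ratio is thus at least $-T(\Psi(\mu)+C\varepsilon)-C$, with $C$ independent of $T$ and $\varepsilon$. It follows that
$$\mathbb P_\mu(\text{error})\ge\mathbb P_\mu(U_T)\ge\mathbb Q_T(U_T)\,e^{-T(\Psi(\mu)+C\varepsilon)-C}.$$
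Let $T\to\infty$ along the subsequence, and then let $\varepsilon\to0$. ∎

### A.1 Proof of Theorem 1

**Lemma 2.** *Fix an algorithm, $\lambda>0$ and $\eta>2/K$, and put $L=\log(\eta K/2)$. There is $s\in[0,1]$ such that every profile $\Delta$ satisfies*
$$\inf_{\mu\in\mathcal M(\Delta)}\Gamma(\mu)\le\frac12\Big[\frac{K}{K-1}\,s\,A_\Delta(L\lambda)+(1-s+\eta)\lambda^2\Big].$$

*Proof.* Let $u_0=2/K$ and define
$$y(u)=\lambda\log\frac{\eta}{\max(u,u_0)},\qquad x(u)=y(u)-\lambda\,\mathbb 1\{u>u_0\}.$$
The function $x$ is bounded and non-increasing on $[0,1]$, and $\int_0^ax(u)\,du=a\,y(a)$. The derivative of $a\mapsto\int_0^ax^2-a\,y(a)^2$ is $0$ for $a<u_0$. For $a>u_0$ it is $(y-\lambda)^2-y^2+2\lambda y=\lambda^2$. Therefore, for all $a\in[0,1]$ and $z\in\mathbb R$,
$$\int_0^a(x(u)-z)^2\,du=\lambda^2(a-u_0)_++a\,(y(a)-z)^2.\tag{6}$$

Apply Lemma 1 with $x_k=x$ for all $k$, and set $s=\sum_k\min(w_k,u_0)$. Then $\sum_k(w_k-u_0)_+=1-s$. Let $j'=j$ if $j$ is an arm, and $j'=1$ if $j=\emptyset$.

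Given a profile, let $k_1,\dots,k_m$ be the $m$ arms other than $j'$ with the smallest weights, in increasing order of weight. At least $K-m$ arms have weight at least $w_{k_m}$. So $w_{k_i}\le1/(K-m)\le u_0$, and $y(w_{k_i})=L\lambda$, for all $i\le m$. Define
$$\mu_{k_i}=\max(\Delta_i,L\lambda),\qquad\mu_{j'}=\min(y(w_{j'}),0),\qquad\mu_k=y(w_k)\ \text{ for all other }k.$$

We bound the last term of (6) for each arm. It vanishes for the arms of the third kind. For $j'$ it is at most
$$\lambda^2\sup_{0<a\le\eta}a\log^2(\eta/a)=4e^{-2}\eta\lambda^2\le\eta\lambda^2.$$
The numbers $w_{k_i}$ are the $m$ smallest of the $K-1$ numbers $\min(w_k,u_0)$, $k\ne j'$. Their average is thus at most $s/(K-1)$. They increase with $i$ while $(\Delta_i-L\lambda)_+^2$ decreases, so Chebyshev's sum inequality gives
$$\sum_{i\le m}w_{k_i}(\Delta_i-L\lambda)_+^2\le\frac{s}{K-1}\,K A_\Delta(L\lambda).$$
Hence $\Psi(\mu)$ is at most the bound in the statement.

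Finally, replace any zero coordinate of $\mu$ by $-\varepsilon$. The resulting instance belongs to $\mathcal M(\Delta)$, and $j$ is wrong on it. Lemma 1 and the continuity of $\Psi$ complete the proof. ∎

To obtain Theorem 1, choose $\lambda$ with $\lambda^2=A_\Delta(L\lambda)$. The bound of Lemma 2 is then at most $(K/(K-1)+\eta)\lambda^2/2$. The last claim of the theorem is the case $\eta=2$. ∎

### A.2 Proof of Theorem 2

(a) Let $k$ satisfy $\mu_k=-\Delta_{\min}$, and let $\nu$ equal $\mu$ except that $\nu_k=\varepsilon>0$. Lemma 1 with the constant functions $\nu_1,\dots,\nu_K$ gives $j=k$, which is wrong on $\mu$. So $\Gamma(\mu)\le(\Delta_{\min}+\varepsilon)^2/2$ for every $\varepsilon>0$.

(b) Let $\nu=(\varepsilon,-1,\dots,-1)$. Since $p>0$, the error probability on $\nu$ tends to $0$. Lemma 1 gives a vector $w$ and the answer $j=1$. This answer is wrong on $(-1,\dots,-1)$, so $q\le w_1(1+\varepsilon)^2$.

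For $k\ne1$, it is also wrong on the instance where arm $k$ has mean $M>0$ and all other arms have mean $-1$. Therefore
$$pM^2/K\le w_1(1+\varepsilon)^2+w_k(M+1)^2 .$$
Letting $M\to\infty$ gives $w_k\ge p/K$. Summing the weights yields $q/(1+\varepsilon)^2+p(K-1)/K\le1$, and we let $\varepsilon\to0$. ∎

## Appendix B. Properties of the index rule

Let $\Lambda$ be the smallest index value at which an arm is pulled during the second phase of Algorithm 1. The next lemma adapts an observation from [16, Appendix C].

**Lemma 3.** *There are an arm $\ell$ with $N_\ell>n_0$ and counts $n_0\le\bar n_k\le N_k$ such that:*

1. *$I_k(\bar n_k)\le\Lambda$ for every $k$;*
2. *$\bar n_k=N_k$ for every $k\ne\ell$;*
3. *$I_k(n)\ge\Lambda$ for every $k$ and every $n_0\le n<N_k$.*

*Proof.* Consider the last round in which the pulled arm has index $\Lambda$. Let $\ell$ be that arm, and let $\bar n_k$ be the counts just before that round. Item 1 holds because the largest index is pulled. In all later rounds, the pulled arm has an index strictly above $\Lambda$. The index of an arm changes only when it is pulled, so no arm other than $\ell$ is pulled again. This is item 2. Item 3 holds because arm $k$ was pulled at each of those counts. ∎

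For $n>n_0$, define
$$V_n=\sum_{s=n_0}^{n-1}\Big(1+\frac1s\Big),\qquad Y_{k,n}=\frac1{\sqrt{V_n}}\sum_{s=n_0}^{n-1}(\hat\mu_{k,s}-X_{k,s+1}),$$
and set $Y_{k,n_0}=0$. This statistic measures the downward trend in the samples of arm $k$.

**Lemma 4.** *Let $\lambda>0$ and $n_0\le n\le T$. If $\hat\mu_{k,s}\ge\lambda b(s)$ for $n_0\le s<n$ and $\hat\mu_{k,n}\le\lambda b(n)$, then $Y_{k,n}^2\ge\lambda^2(n-n_0)$.*

*Proof.* We may assume $n>n_0$. Put $z_s=\hat\mu_{k,s}-\lambda b(s)$. Summation by parts gives
$$\sum_{s=n_0}^{n-1}(s+1)(z_s-z_{s+1})=n_0z_{n_0}+\sum_{s=n_0}^{n-1}z_s-nz_n\ge0 .$$
We have $(s+1)(\hat\mu_{k,s}-\hat\mu_{k,s+1})=\hat\mu_{k,s}-X_{k,s+1}$ and $(s+1)(b(s)-b(s+1))=1+1/s$. The left side therefore equals $\sqrt{V_n}\,Y_{k,n}-\lambda V_n$. So $Y_{k,n}\ge\lambda\sqrt{V_n}\ge\lambda\sqrt{n-n_0}$. ∎

## Appendix C. Error upper bound

Let $Z_{k,n}=\sqrt n\,(\hat\mu_{k,n}-\mu_k)$, and define
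$$W_k=\frac12\max_{n_0\le n\le T}\big(Z_{k,n}^2+Y_{k,n}^2\big),\qquad W=\sum_kW_k .$$
The maximum includes counts that the algorithm never reaches. Each $W_k$ is thus a function of the sample sequence of arm $k$ alone, and the $W_k$ are independent.

### C.1 The variable $W$ is rarely large

**Lemma 5.** *For $\gamma\in(0,1)$, we have $\mathbb E\,e^{\gamma W_k}\le T/(1-\gamma)$. Hence $\mathbb P(W\ge x)\le(T/(1-\gamma))^Ke^{-\gamma x}$.*

*Proof.* As a linear form in $(X_{k,1},\dots,X_{k,n})$, the difference $\hat\mu_{k,s}-X_{k,s+1}$ has coefficient vector $h_s=(1/s,\dots,1/s,-1,0,\dots,0)$. Its entries sum to zero and $\|h_s\|^2=1+1/s$. For $s<s'$, the vector $h_{s'}$ is constant on the support of $h_s$, so the two are orthogonal.

It follows that, for $n>n_0$, $Z_{k,n}$ and $Y_{k,n}$ are linear forms in the centered samples with orthonormal coefficient vectors. Consequently
$$\mathbb E\,e^{u_1Z_{k,n}+u_2Y_{k,n}}\le e^{\|u\|^2/2}\qquad\text{for all }u\in\mathbb R^2,$$
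and this also holds for $n=n_0$. Take $u=\sqrt\gamma\,g$, with $g$ an independent standard Gaussian vector, and integrate over $g$:
$$\mathbb E\,e^{\gamma(Z_{k,n}^2+Y_{k,n}^2)/2}\le\mathbb E\,e^{\gamma\|g\|^2/2}=\frac1{1-\gamma}.$$
Summing over $n$ proves the first claim. The second follows from independence and Markov's inequality. ∎

### C.2 An error makes $W$ large

Let $P_k$ be the number of positive rounds in which arm $k$ is pulled. Write $\Phi=\Phi_{\alpha,L}(\mu)$.

**Lemma 6.** *The following hold for every realization of the samples. In (b) and (c), some arm is assumed to be good.*

*(a) If arm $k$ is bad and $P_k\ge1$, then $2W_k\ge(n_0-1+P_k)\mu_k^2$.*

*(b) If all empirical means are at most $0$ at some moment after the first phase, then $\sum_{k\text{ good}}W_k\ge T\Phi$.*

*(c) If $\Lambda>0$, $j$ is a bad arm and $E\ge\max_kE_k$, then*
$$2\sum_{k\ne j}W_k+\frac{2E^2}{B^2}\ \ge\ \alpha TA_\mu(L\Lambda)+\Lambda^2T'\ \ge\ 2(T-T_0)\Phi .$$

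*Proof.* (a) Just before its last positive round, arm $k$ has a count $n\ge n_0+P_k-1$ and $\hat\mu_{k,n}>0$. Hence $Z_{k,n}^2\ge n\mu_k^2$.

(b) Each good arm has $2W_k\ge n_0\mu_k^2$. These bounds sum to at least $\alpha TA_\mu(0)\ge2T\Phi$.

(c) Take $\ell$ and $\bar n_k$ from Lemma 3. By item 1, every arm has $\hat\mu_{k,\bar n_k}\le\Lambda b(\bar n_k)\le L\Lambda$. Hence
$$Z_{k,\bar n_k}^2\ge n_0(\mu_k-L\Lambda)_+^2 .$$
The right side is zero for $k=j$. For $k\ne\ell$, Lemmas 3 and 4 also give $Y_{k,\bar n_k}^2\ge\Lambda^2(N_k-n_0)$. Summing over $k\neq j$,
$$2\sum_{k\ne j}W_k\ge\alpha TA_\mu(L\Lambda)+\Lambda^2\sum_{k\notin\{j,\ell\}}(N_k-n_0).$$

It remains to account for the pulls of $j$ and $\ell$. If $N_k>n_0$, item 3 at $n=N_k-1$ gives $E\ge E_k\ge B\Lambda\sqrt{N_k-1}$. So $\Lambda^2(N_k-n_0)\le E^2/B^2$ for every arm. Add this inequality for $k\in\{j,\ell\}$ and use $\sum_k(N_k-n_0)=T'$. This proves the first inequality of (c). The second follows from (4) and the definition of $\Phi$. ∎

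### C.3 Proof of Theorem 3

By Lemma 5, it suffices to show that an error implies $W\ge(T-T_0)R(\mu)$. The claim about $\Gamma$ then follows by letting $T\to\infty$ and $\gamma\to1$.

**No good arm.** An error requires $\sum_kP_k\ge\rho T'>0$. Lemma 6(a) gives $2W\ge(n_0-1+\rho T')\Delta_{\min}^2$, and (4) concludes.

**Some good arm, the term $\Phi$.** If $\Lambda\le0$, all empirical means were at most $0$ before some round of the second phase, and Lemma 6(b) applies.

If $\Lambda>0$, all $T'$ rounds are positive, so the algorithm returns an arm $j$, and $E_j>0$. On an error $\mu_j<0$, which gives $2W_j\ge E_j^2\ge2E_j^2/B^2$. Lemma 6(c) with $E=E_j$ then yields
$$2W\ge\alpha TA_\mu(L\Lambda)+\Lambda^2T'\ge2(T-T_0)\Phi.\tag{7}$$

**Some good arm, the term $1/H$.** This is a counting argument of the kind used for APT and APGAI [8, 15, 16]. Put $d_k=\sqrt{2W_k}$. Then $|Z_{k,n}|\le d_k$, and $(d_k+d_{k'})^2\le4W$ for $k\ne k'$.

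Suppose that a bad arm $j$ is returned. In a positive round that pulls arm $k$ at count $n$, we have $0<\sqrt n\,\hat\mu_{k,n}\le E_j\le d_j$. If $k$ is bad, then $\sqrt n|\mu_k|\le d_k$. If $k$ is good, then $\sqrt n\,\mu_k\le d_j+d_k$. In both cases $n\le4W/\mu_k^2$. Different pulls of an arm occur at different counts $n\geq1$, so $\rho T'\le\sum_kP_k\le4WH$.

Suppose instead that $\emptyset$ is returned, and let $g$ be a good arm. In a non-positive round, the index of $g$ lies in $[-d_g,0]$. The pulled arm $k$, at count $n$, therefore satisfies $-d_g\le\sqrt n\,\hat\mu_{k,n}\le0$. If $k$ is good, then $\sqrt n\,\mu_k\le d_k$. If $k$ is bad, then $\sqrt n|\mu_k|\le d_g+d_k$. So at most $4WH$ rounds of the second phase are non-positive, and $(1-\rho)T'\le4WH$.

In both cases $W\ge\min(\rho,1-\rho)T'/(4H)$, and (4) concludes. ∎

### C.4 Proof of Proposition 1

If $\Lambda\le\lambda$, Lemma 3 shows that every arm has $\hat\mu_{k,n}\le L\lambda$ for some $n\ge n_0$. These $K$ events are independent. Suppose that $d=\mu_k-L\lambda>0$. The event for arm $k$ then forces the nonnegative supermartingale $\exp\big(dn(\mu_k-\hat\mu_{k,n})-nd^2/2\big)$, started at $1$, to reach $e^{n_0d^2/2}$. By Ville's inequality, this has probability at most $e^{-n_0d^2/2}$. Multiplying over the arms gives $\mathbb P(\Lambda\le\lambda)\le e^{-\alpha TA_\mu(L\lambda)/2}$.

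If $\Lambda>\lambda$, an error implies $W\ge\lambda^2T'/2$ by (7). Apply Lemma 5 with $\gamma=1/2$. ∎

## Appendix D. Matching the bounds

**Proof of (2).** Let $\lambda$ and $\lambda'$ be the solutions for $L$ and $L'$. If $\lambda'>\lambda$, then $\lambda'^2=A_v(L'\lambda')\le A_v(L\lambda)=\lambda^2$, a contradiction. So $\lambda'\le\lambda$, that is, $A_v(L'\lambda')\le A_v(L\lambda)$. As $A_v$ is strictly decreasing where it is positive, $L'\lambda'\ge L\lambda$. ∎

**Proof of (5).** Let $\lambda_*^2=A_\mu(L\lambda_*)$. For $\lambda\le\lambda_*$ we have $A_\mu(L\lambda)\ge\lambda_*^2$, and for $\lambda\ge\lambda_*$ we have $\lambda^2\ge\lambda_*^2$. Hence $\Phi_{1/2,L}(\mu)\ge\lambda_*^2/4=G(\mu,L)/2$.

For the second bound, the triangle and Cauchy–Schwarz inequalities give, for every $\lambda\ge0$,
$$\Big(\sum_k(\mu_k)_+^2\Big)^{1/2}\le\sqrt{KA_\mu(L\lambda)}+\sqrt m\,L\lambda\le\Big(\frac K\alpha+\frac{mL^2}{1-\alpha}\Big)^{1/2}\big(\alpha A_\mu(L\lambda)+(1-\alpha)\lambda^2\big)^{1/2}.\qquad∎$$

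**Proof of Corollary 1.** Let $K\ge3$ and $\eta=1/\log K$, so that $2/K<\eta<1$. Theorem 1 and (2) give
$$\Gamma^\star(\Delta)\le\Big(\frac K{K-1}+\eta\Big)\Big(\frac{\log K}{\log(\eta K/2)}\Big)^2G(\Delta).$$

For the other direction, put $\bar L=B+1+\log(K/\eta)$ and let $\lambda_*^2=A_\Delta(\bar L\lambda_*)$. The function $A_\Delta$ is convex and differentiable, with $A_\Delta'(\bar L\lambda_*)<0$. So there is $\alpha_*\in(0,1)$ with
$$\alpha_*\bar LA_\Delta'(\bar L\lambda_*)+2(1-\alpha_*)\lambda_*=0.$$
By convexity, $\lambda_*$ minimizes $\alpha_*A_\Delta(\bar L\lambda)+(1-\alpha_*)\lambda^2$, and the minimum is $\lambda_*^2$.

Run Algorithm 1 with $\alpha=\eta+(1-\eta)\alpha_*$. Then $L\le\bar L$, $\alpha\ge(1-\eta)\alpha_*$ and $1-\alpha=(1-\eta)(1-\alpha_*)$. Every $\mu\in\mathcal M(\Delta)$ has $A_\mu\ge A_\Delta$. Theorem 3 and (2) therefore give
$$\Gamma(\mu)\ge\Phi_{\alpha,L}(\mu)\ge(1-\eta)\,G(\Delta,\bar L)\ge(1-\eta)\Big(\frac{\log K}{\bar L}\Big)^2G(\Delta).$$
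With $B=2$, the factors multiplying $G(\Delta)$ in both directions are $1+O(\log\log K/\log K)$. ∎

**Proof of Corollary 2.** (a) If $p+q>1$, apply Theorem 2(b). If $p+q<1$, take $\rho=1$ and $\alpha\in(p,1-q)$. Theorem 3 gives a coefficient at least $1-\alpha>q$ when no arm is good. When exactly one arm is good, (5) gives the coefficient $K/(K/\alpha+L^2/(1-\alpha))$, which tends to $\alpha>p$.

(b) With $\alpha=1/2$ and $\rho=1$ we have $L\le4+\log K$. The lower bound follows from Theorem 3, (5) and (2). Conversely, suppose that $\Gamma\ge rG$ on all instances, with $r>0$. By (1), the guarantee (3) holds with $q=r$ and $p=rK/(\sqrt K+\log K)^2$. Theorem 2(b) gives the upper bound.

(c) The lower bound follows from (b). Suppose that $\Gamma\ge rG$ on all instances with a good arm. Since $G$ is monotone, $\inf_{\mathcal M(\Delta)}\Gamma\ge rG(\Delta)$ for every profile. Apply Lemma 2 with $\lambda=1$, $\eta=1/\log K$ and $L=\log(\eta K/2)$. It provides one value of $s$ that is valid for all profiles.

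The profile with a single gap $M$, as $M\to\infty$, gives
$$r\le s\,\frac{(\sqrt K+\log K)^2}{K-1}=s+o(1).$$
The profile with $m=\lfloor K/2\rfloor$ gaps equal to $L$ gives
$$r\le(1-s+\eta)\,\frac{(\sqrt{K/m}+\log K)^2}{L^2}=1-s+o(1).$$
Adding the two inequalities, $r\le1/2+o(1)$. ∎

## Appendix E. The anytime algorithm

Consider the answer given at the end of slot $h>J$, at time $t_h=T_1+\dots+T_h$. For each copy $i\le h$, define $W_k^{(i)}$ as in Appendix C, with the maximum taken up to $n=t_h$. Let $W$ be the sum of these $hK$ independent variables. The proof of Lemma 5 gives
$$\mathbb P(W\ge x)\le\big(t_h/(1-\gamma)\big)^{hK}e^{-\gamma x}.\tag{8}$$
Since $h=O(\log t_h)$, the prefactor is $e^{o(t_h)}$.

We use two properties of the schedule. First, every second-phase round of every copy is positive, because closed copies are not run. Second, if some copy $i\le h$ is not closed at time $t_h$, then it was run throughout slot $i$, and no copy numbered above $h$ has been started.

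**No good arm.** On an error, some copy $i\le h$ is not closed, so only copies $1,\dots,h$ have been run. Their first phases take at most $\alpha t_h+hK$ rounds, and all other rounds are positive. The argument of Lemma 6(a), applied to each copy and each arm, gives
$$2W\ge\big((1-\alpha)t_h-hK\big)\Delta_{\min}^2 .$$

**Some good arm, and the answer is $\emptyset$.** Copies $1,\dots,h$ are closed. Lemma 6(b), applied to each of them, gives $W\ge t_h\Phi$.

**Some good arm, and the answer is a bad arm $j$.** Let $E$ be the largest value of $E_k$ over all arms and copies. It is positive, and it is attained by arm $j$ in some copy $i_0\le h$. Hence $W_j^{(i_0)}\ge E^2/2$.

Every copy $i\le h$ satisfies
$$\sum_{k\ne j}W_k^{(i)}\ge(T_i-T_0)\Phi-E^2/B^2 .$$
If the copy is closed, this follows from Lemma 6(b). If it is not, it has run for at least $T_i$ rounds, and Lemma 6(c) applies to its first $T_i$ rounds.

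Sum this inequality over the last $J$ copies and add $W_j^{(i_0)}$. Since $J/B^2=1/2$, the terms in $E^2$ cancel, and
$$W\ge\Phi\sum_{i=h-J+1}^{h}(T_i-T_0).$$

**Conclusion.** As $h\to\infty$, the last sum divided by $t_h$ tends to $1-(1+\varepsilon)^{-J}$. The answer is kept until time $t_{h+1}$, and $t_{h+1}/t_h\to1+\varepsilon$. Combining the three cases with (8), and letting $\gamma\to1$, proves the two exponents of Theorem 4.

For the stated $J$ and $\varepsilon$, the factors $1/(1+\varepsilon)$ and $1-(1+\varepsilon)^{-J}$ are both $1-O(1/\sqrt{\log K})$, and $B=O(\sqrt{\log K})$. The achievability arguments of Appendix D use only the exponents $(1-\alpha)\Delta_{\min}^2/2$ and $\Phi_{\alpha,L}$. Repeating them with this value of $B$ proves the last claim. ∎
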